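# Estimating the Largest Causal Excursion Effect over All Outcome Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A common outcome in micro-randomized trials is whether an event occurs within a window after each randomization. Long windows are hard to analyze because the inverse probability weights grow exponentially. We ask what the effects at short windows imply about the effects at long ones. For trials with constant randomization probability $p$, we characterize exactly which sequences of marginal relative risks can occur, assuming nothing about carryover, mixing or stationarity. In particular, if there is no effect on windows of length up to $K$, no longer window has a relative risk above $1+1/(pK)$. Per-decision inverse probability weighted estimates obey the same restrictions in every sample. As a result, their maximum over all windows estimates the largest relative risk at the minimax rate, with no tuning. With $n$ individuals, $T$ decision points and a largest relative risk of at least $b>1$, the rate is $n^{-1/2}+(nT)^{-\kappa}$. The exponent is explicit and reaches $1/2$ at $b=1+1/(1-p)$. The same maximum can diverge under standard weights, and the smallest relative risk has no uniformly consistent estimator.

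## 1 Introduction

Mobile health prompts are often evaluated in a micro-randomized trial (MRT), where each participant is randomized at many decision points. The usual target is the causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). For a binary outcome, it compares the risk of an event in the next $\Delta$ decision points with and without a prompt now, when no further prompts are sent.

Estimation relies on stretches of data that happen to contain no further prompts, and these become exponentially rare as $\Delta$ grows. Bao et al. (2023) reduced the variance with per-decision inverse probability weighting (IPW), which stops accumulating weights at the first event. The idea is related to per-decision importance sampling (Precup et al., 2000). Efficiency theory for excursion effects treats the window as fixed (e.g., Cheng et al., 2023), and per-decision weighting does not in general remove the exponential cost of a long horizon (Liu et al., 2020). Polynomial rates for long-run effects are available when the system is assumed to forget its past geometrically (Hu and Wager, 2023).

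An analyst who has examined a few short windows may therefore wonder whether a much larger effect lies at a window too long to examine. We answer this question in two steps.

1. We determine all possible curves of relative risk against window length (Theorem 1). The first $K$ values give a sharp upper bound on every later value.
2. We show that the largest per-decision estimate over all windows is minimax rate optimal for the largest true relative risk (Theorems 2 and 3). This holds although the effect at a given long window cannot be estimated uniformly consistently (Proposition 1).

The intuition is that the control arm contains the delayed effects of earlier prompts. Suppose events are rare, and each is caused by a prompt sent $K$ decision points earlier. A control window of length $K+1$ then collects the events due to about $pK$ earlier prompts. A treated window collects those due to one more, so the relative risk is only about $1+1/(pK)$. We show that no mechanism with this delay does better. When the largest relative risk exceeds one, the same accounting forces a geometric decay, which takes the place of a mixing assumption.

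The closest earlier work is Section 3 of Guo et al. (2021). Prompted by the incompatibilities that Robins et al. (2007) found in history-adjusted models, they asked whether excursion effects at different horizons constrain one another. They concluded that the effects are variation independent for outcomes indexed by their endpoint. An event-in-window outcome depends on both ends of the window, and we find the opposite answer for it. Our basic inequality is a causal analogue of the classical fact that the forward recurrence time of a stationary point process has a nonincreasing density (Daley and Vere-Jones, 2003). Jewell and Nielsen (1993) studied related consistency conditions between predictions made at successive times. To our knowledge, neither the set of possible curves nor the estimation of their maximum has been studied.

Section 2 gives the setting, Section 3 the possible curves, and Section 4 the estimation results. Section 5 is a numerical illustration and Section 6 discusses limitations. Longer proofs are in the Supplementary Materials.

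### 1.1 Design Example: Drink Less MRT

In the Drink Less trial, 349 participants were randomized daily for 30 days to a notification with probability $0.6$. All were available throughout, and the event was opening the app. Bao et al. (2023) fitted separate models for windows of one to five days. Our results concern this type of design. They show how the five estimands constrain each other and what they imply about longer windows.

## 2 Definitions and Assumptions

### 2.1 Notation and Trial Design

We observe $n$ independent and identically distributed individuals at decision points $t=1,\dots,T$, and omit the individual index $i$ where possible. Let $A_t\in\{0,1\}$ be the treatment and $\bar A_t=(A_1,\dots,A_t)$. The sub-outcome $R_{t+1}\in\{0,1\}$ indicates an event between $t$ and $t+1$. Let $\mathcal R$ be the collection of all potential sub-outcomes $R_{t+1}(\bar a_t)$. Its distribution $P$ is unrestricted.

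**Assumption 1 (Consistency).** $R_{t+1}=R_{t+1}(\bar A_t)$.

**Assumption 2 (Randomization).** $A_1,\dots,A_T$ are independent Bernoulli$(p)$ variables, independent of $\mathcal R$, with $0<p<1$. We write $q=1-p$.

**Assumption 3 (Maximum property).** The observed and potential outcomes satisfy $Y_{t,\Delta}=\max(R_{t+1},\dots,R_{t+\Delta})$. Windows stop at the end of the study: $R_{t+1}=0$ for $t>T$.

The last convention is the one used in the simulations of Bao et al. (2023). Section 6 considers continued follow-up.

### 2.2 Potential Outcomes and the Effect Curve

For a window of length $k\ge1$, define the control and treated risks, pooled over decision points:

$$
u_k=\frac1T\sum_{t=1}^T E\,Y_{t,k}(\bar A_{t-1},0,\bar 0_{k-1}),\qquad
v_k=\frac1T\sum_{t=1}^T E\,Y_{t,k}(\bar A_{t-1},1,\bar 0_{k-1}).
$$

We assume $u_1>0$ and put $\theta_k=v_k/u_k$. Then $\log\theta_k$ is the fully marginal causal excursion effect, pooled over time. We call $(\theta_k)_{k\ge1}$ the *effect curve*, and

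$$
\theta^*=\max(1,\theta_1,\theta_2,\dots)
$$

its *peak*. Thus $\theta^*=1$ means that the prompt increases the risk at no window. The maximum exists because the curve is constant for $k\ge T$.

Let $\tau_t(a)$ be the smallest $k\geq1$ with $R_{t+k}(\bar A_{t-1},a,\bar0_{k-1})=1$, or $\infty$ if there is none. With $u_0=v_0=0$, the increments of the two risks are

$$
f_k=u_k-u_{k-1}=\frac1T\sum_t P\{\tau_t(0)=k\},\qquad
h_k=v_k-v_{k-1}=\frac1T\sum_t P\{\tau_t(1)=k\}.
$$

### 2.3 Identification by Per-Decision Weights

Let $\tau_t$ be the observed waiting time to the next event. For $t+k-1\le T$, define

$$
N^a_{tk}=\frac{\mathbf 1\{A_t=a,\ A_{t+1}=\dots=A_{t+k-1}=0,\ \tau_t=k\}}{p^a q^{k-a}},
$$

and put $N^a_{tk}=0$ otherwise. In the numerator, $\tau_t$ can be replaced by $\tau_t(a)$, which is a function of $(\mathcal R,\bar A_{t-1})$. Hence

$$
E(N^a_{tk}\mid \mathcal R,\bar A_{t-1})=\mathbf 1\{\tau_t(a)=k\}. \tag{1}
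$$

Let $\hat f_k$ and $\hat h_k$ be the averages of $N^0_{tk}$ and $N^1_{tk}$ over all $nT$ pairs $(i,t)$. By (1), they are unbiased for $f_k$ and $h_k$. Let $\hat u_k,\hat v_k$ be their partial sums, and put $\hat\theta_k=\hat v_k/\hat u_k$. Then $\beta=\log\hat\theta_k$ solves

$$
\sum_{i,t}e^{-A_{it}\beta}\,Y_{it,k}\,W_{it}\,(A_{it}-p)=0, \tag{2}
$$

where $W_{it}$ is the per-decision weight. This is the pd-EMEE estimator of Bao et al. (2023) without a working outcome model.

## 3 Possible Effect Curves: A Complete Characterization

If no event occurs between $t$ and $t+1$, the windows opened at these two times wait for the same event. Their per-decision weights therefore stop together. Directly from the definition,

$$
pN^1_{t,k+1}+qN^0_{t,k+1}=(1-R_{t+1})\,N^0_{t+1,k},\qquad k\ge1. \tag{3}
$$

Averaging (3) over $(i,t)$, and then taking expectations, proves the following lemma.

**Lemma 1.** *For every $k\ge1$,*

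$$
ph_{k+1}+qf_{k+1}\le f_k. \tag{4}
$$

*The estimates $(\hat f,\hat h)$ satisfy the same inequality in every sample.*

Inequality (4) involves the baseline risks, but they can be eliminated exactly. Given $\theta_1,\theta_2,\dots$, define

$$
x_0=0,\qquad x_k=\frac{1+x_{k-1}}{q+p\theta_k}. \tag{5}
$$

**Theorem 1.** *Let $K\le T$ and $(\theta_1,\dots,\theta_K)\in(0,\infty)^K$. Under Assumptions 1–3, the following are equivalent.*

*(a) These are the first $K$ values of the effect curve of some $P$.*

*(b) For some $P$ and every $k\le K$, the risks $E\,Y_{t,k}(\bar A_{t-1},a,\bar0_{k-1})$, $a=0,1$, are positive and constant over $t\le T-k+1$, and their treated-to-control ratio is $\theta_k$.*

*(c) Both $x_k$ and $\theta_kx_k$ are nondecreasing in $k=1,\dots,K$.*

Part (b) shows that the restriction is the same for complete windows with time-constant risks. It comes from repeated randomization. A single randomization would impose none, since any finite positive sequence is a ratio of two increasing risk sequences.

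**Corollary 1.** *For every $P$ and all $\Delta>K\geq 1$,*

$$
\theta_\Delta\le 1+\frac1{px_K}. \tag{6}
$$

*If $b\ge1$ and $\theta_1,\dots,\theta_K\le b$, then*

$$
\theta^*\le b+\frac{1}{p\sum_{j=0}^{K-1}(q+pb)^j}. \tag{7}
$$

*When $K<T$, equality in (6) is possible for every vector satisfying (c), and equality in (7) is possible for every $b\geq1$. Condition (c) and both bounds also hold for the estimated curve whenever $\hat u_1>0$.*

The proofs are in Supplementary Material A.

**Remark 1** *(Delayed effects.)* Taking $b=1$ gives $\theta^*\le1+1/(pK)$. For $b>1$, the room left for longer windows shrinks geometrically in $K$. Neither statement depends on how rare the event is.

**Remark 2** *(Confidence bounds for all windows.)* The quantity $x_K$ decreases in each of $\theta_1,\dots,\theta_K$. Simultaneous upper confidence limits for these $K$ parameters can therefore be substituted into (5) and (6). The result is an upper limit for all longer windows at the same confidence level.

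## 4 Estimating the Peak: Maximizing over All Windows

Our estimator is

$$
\hat\theta^*=\max(1,\hat\theta_1,\dots,\hat\theta_T),
$$

with $\hat\theta^*=1$ if $\hat u_1=0$. It includes every window and does not truncate the weights.

Fix $0<\eta<1$ and $1\le b<1/\eta$. Let $\mathcal P(b,\eta)$ be the set of all $P$ with $u_1\ge\eta$ and $\theta^*\ge b$. The range of $b$ reflects the fact that $\theta^*\le1/u_1$. For $b=1$, the only condition is $u_1\ge\eta$. Define

$$
c=q+pb,\qquad \kappa=\frac{\log c}{\log(c/q)},\qquad
r_{n,T}=
\begin{cases}
n^{-1/2}+(nT)^{-\kappa},&b>1,\\
n^{-1/2}+1/\log(nT),&b=1.
\end{cases}
$$

Constants below depend only on $(p,b,\eta)$.

**Theorem 2.** *Under Assumptions 1–3, there is a constant $C$ such that, for all $n\ge2$, $T\ge1$ and $M>0$,*

$$
\sup_{P\in\mathcal P(b,\eta)}P\big(|\hat\theta^*-\theta^*|>M r_{n,T}\big)\le \frac CM+\frac Cn .
$$

**Theorem 3.** *Under Assumptions 1–3, there are positive constants $c_0,C_0,n_0$ such that, for $n\ge n_0$ and $T\ge C_0\log n$, every estimator $\tilde\theta$ satisfies*

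$$
\sup_{P\in\mathcal P(b,\eta)}P\big(|\tilde\theta-\theta^*|\ge c_0 r_{n,T}\big)\ge\frac14 .
$$

The proofs are in Supplementary Materials B and C. Two facts drive Theorem 2. First, up to any window whose effect is near the peak, the waiting-time probabilities $f_j$ and $h_j$ must decay roughly like $c^{-j}$. This offsets the weight $q^{-j}$ given to a waiting time $j$. Second, the estimated curve obeys (7), so its noisiest values can exceed the maximum over moderate windows only slightly.

**Remark 3** *(Adaptation and the root-$n$ threshold.)* The estimator uses neither $b$ nor $\eta$, so it is rate optimal on all these classes at once. We have $\kappa\ge1/2$ exactly when $cq\ge1$. Root-$n$ estimation uniformly in $T$ is therefore possible if and only if

$$
b\ge 1+\frac1{1-p}.
$$

No logarithmic factor is lost at equality.

**Remark 4** *(Searching over windows.)* If there is no effect at any window, Theorem 2 gives $\hat\theta^*\to1$ in probability, however fast the number of windows grows. This concerns the point estimate. It does not justify an unadjusted confidence interval at the selected window.

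The next result, proved in Supplementary Material D, shows that both the weights and the target matter. Let $\check\theta_k$ be obtained from (2) with the standard weight $\prod_{j=t+1}^{\min(t+k-1,T)}\{(1-A_{ij})/q\}$ in place of $W_{it}$.

**Proposition 1.** *Suppose $n\to\infty$ and $T/\log n\to\infty$.*

*(a) If $R_{t+1}(\bar a_t)=1$ for all $t\le T$ and all $\bar a_t$, so that $\theta_k\equiv1$, then $\max_k\check\theta_k\to\infty$ in probability.*

*(b) Neither $\theta_{\lceil T/2\rceil}$ nor $\min_k\theta_k$ has an estimator that is uniformly consistent over $\mathcal P(b,\eta)$.*

## 5 Numerical Illustration

Table 1 evaluates the formulas at the Drink Less randomization probability, $p=0.6$. No trial data are used.

**Table 1.** Sharp upper bound (7) on the peak when the first $K$ relative risks are at most $b$. The last column is the exponent $\kappa$ for the class of peaks at least $b$.

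| $b$ | $K=1$ | $K=3$ | $K=5$ | $\kappa$ |
|---|---|---|---|---|
| 1 | 2.667 | 1.556 | 1.333 | logarithmic rate |
| 1.3 | 2.967 | 1.767 | 1.533 | 0.153 |
| 2 | 3.667 | 2.323 | 2.105 | 0.339 |
| 3.5 | 5.167 | 3.671 | 3.526 | 0.500 |

For example, if the relative risks for one to five days are at most 2, no window has a relative risk above 2.11. Theorem 1 can also be used to check the alternatives assumed when planning a trial. Relative risks of $1,1,2$ at one, two and three days are impossible in this design, since (6) gives $\theta_3\le 11/6$.

## 6 Discussion

The maximum property was introduced to reduce variance at one window. Together with repeated randomization, it also ties the effects at different windows to each other. Per-decision weighting preserves these ties in every sample, which is why its maximum over windows is well behaved. The benefit is one-sided: by Proposition 1(b), a strong reduction in risk can remain hidden at a long window.

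If events are recorded after the study ends, with no further treatment, the right side of (4) gains the term $P(\tau_{T+1}=k)/T$. These terms sum to at most $1/T$. The proof of Lemma 2 below then gives $u_K\ge(g_\Delta-1/T)x_K$, so (6) holds with an additional $1/(pTu_\Delta)$.

Our theorems concern the fully marginal effect under a constant randomization probability. They do not cover history-dependent randomization, conditioning on availability or time-varying moderators, or cumulative outcomes such as step-count thresholds. Covariate-adjusted estimators need not satisfy (4). Constructing an adjusted estimator that does is a natural next step.

# Supplementary Materials

## A Proofs of Theorem 1 and Corollary 1

We first prove a deterministic lemma, which applies to both the true and the estimated increments. We then give a construction of trials with prescribed waiting times.

**Lemma 2.** *Let $f,h$ be nonnegative sequences satisfying (4), with $f_1>0$. Define $u,v,\theta,x$ from them as above, and put $g_k=qu_k+pv_k-u_{k-1}$ for $k\geq1$. Then $g_k$ is nonincreasing, and*

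$$
g_k\ge p(\theta_k-1)u_k,\qquad u_j\ge g_kx_j\quad(0\le j\le k). \tag{A.1}
$$

*Moreover, condition (c), (6) and (7) hold.*

*Proof.* By (4), $g_{k+1}-g_k=qf_{k+1}+ph_{k+1}-f_k\le0$. The first inequality in (A.1) follows from $g_k=f_k+p(v_k-u_k)$. The second holds at $j=0$, and follows by induction on $j$ from

$$
(q+p\theta_j)u_j=u_{j-1}+g_j\ge g_k(x_{j-1}+1).
$$

For $k\ge2$, (A.1) gives

$$
(q+p\theta_k)u_k=u_{k-1}+g_k\le u_{k-1}(1+1/x_{k-1}).
$$

By (5), this says that $x_k/u_k$ is nondecreasing. Multiplying by the nondecreasing sequences $u_k$ and $v_k$ proves (c).

For $\Delta>K$, (A.1) gives $p(\theta_\Delta-1)u_\Delta\le g_\Delta\le u_K/x_K\le u_\Delta/x_K$, which is (6).

Finally, suppose $\theta_1,\dots,\theta_K\le b$, and put $c=q+pb$ and $S=\sum_{j=0}^{K-1}c^j$. By (5), $x_K\ge S/c^K$. Since $c^K=1+(c-1)S$, we get $1/x_K\le p(b-1)+1/S$. Now (6) gives (7). ∎

**Lemma 3.** *Let $\phi,\psi$ be probability distributions on $\{1,2,\dots,\infty\}$ with $\phi_1>0$. Suppose $p\psi_{k+1}+q\phi_{k+1}\le\phi_k$ for all finite $k$, and $\psi_\infty\le\phi_\infty$. Then some $P$ satisfies*

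$$
P\{\tau_t(0)=k\}=\phi_k,\qquad P\{\tau_t(1)=k\}=\psi_k\qquad(k\le T-t+1).
$$

*Proof.* Put $\lambda=p\psi_1+q\phi_1$ and $\gamma_k=(\phi_k-p\psi_{k+1}-q\phi_{k+1})/\lambda$, with $\infty+1=\infty$. The $\gamma_k$ are nonnegative and sum to one.

Draw $V_1\sim\phi$, $B_t\sim\psi$ and $G_t\sim\gamma$, all independently. We treat $V_t$ as a timer for the next event. Given a treatment sequence, define

$$
V_t'=\begin{cases}B_t,&a_t=1,\\V_t,&a_t=0,\end{cases}
\qquad R_{t+1}=\mathbf 1\{V_t'=1\},\qquad
V_{t+1}=\begin{cases}G_t,&V_t'=1,\\V_t'-1,&V_t'>1.\end{cases}
$$

Under randomization, if $V_t\sim\phi$, then $P(V_{t+1}=k)=p\psi_{k+1}+q\phi_{k+1}+\lambda\gamma_k=\phi_k$. Thus $V_t\sim\phi$ for all $t$. For $k\le T-t+1$, we have $\tau_t(0)=k$ exactly when $V_t=k$, and $\tau_t(1)=k$ exactly when $B_t=k$. ∎

*Proof of Theorem 1.*

**Step 1: Necessity.** Lemmas 1 and 2 show that (a) implies (c). Under (b), take expectations in (3) at $t=1$, for $k<K$. The common increments of the risks, extended by zero beyond $K$, then satisfy (4). Lemma 2 again gives (c).

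**Step 2: (c) implies (b).** Put $y_0=0$, $y_k=\theta_kx_k$ and $\epsilon=1/(x_K+1/p)$. Define the nonnegative numbers

$$
\phi_k=\epsilon(x_k-x_{k-1}),\qquad \psi_k=\epsilon(y_k-y_{k-1}),\qquad k\le K.
$$

By (5), $py_k+qx_k=1+x_{k-1}$ for $k\geq1$. Therefore

$$
p\psi_{k+1}+q\phi_{k+1}=\phi_k,\qquad 1\le k<K. \tag{A.2}
$$

Set $\psi_{K+1}=\phi_K/p$, and set all other entries at finite indices to zero. The finite parts of $\phi$ and $\psi$ have masses $\epsilon x_K<1$ and $\epsilon(x_K+1/p)=1$. Put the remaining mass of $\phi$ at $\infty$. Lemma 3 gives (b), with risks $\epsilon x_k$ and $\epsilon y_k$.

**Step 3: (c) implies (a).** Let every sub-outcome be zero except the last. With $U$ uniform on $(0,1)$, set $R_{T+1}(\bar a_T)=\mathbf 1\{U\le\psi_k\}$ if the last treatment is at $T-k+1$ for some $k\le K$. Otherwise set $R_{T+1}(\bar a_T)=\mathbf 1\{U\le\phi_K\}$.

Then $Th_k=\psi_k$ for $k\le K$, and $Tf_K=\phi_K$. Conditioning on $A_{T-k}$ gives $f_k=ph_{k+1}+qf_{k+1}$ for $k<K$. Backward induction with (A.2) yields $Tf_k=\phi_k$. Hence $v_k/u_k=y_k/x_k=\theta_k$. ∎

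*Proof of Corollary 1.* The inequalities and their sample versions follow from Lemmas 1 and 2. For sharpness, extend a vector satisfying (c) by $\theta_{K+1}=1+1/(px_K)$. Then $x_{K+1}=x_K$ and

$$
py_{K+1}=1+px_K\ge1+x_{K-1}-qx_K=py_K.
$$

The extended vector satisfies (c), so it occurs by Theorem 1. The constant vector $(b,\dots,b)$ satisfies (c), and its extension attains (7). ∎

## B Proof of Theorem 2

The constant $C$ may change from line to line. Write $r=r_{n,T}$ and

$$
w_j=2+\frac{2q^{-j}}{pT},\qquad D_k=\theta^*u_k-v_k\ge0,\qquad \hat D_k=\theta^*\hat u_k-\hat v_k .
$$

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a finite VC-subgraph class with envelope $F$, the expected maximum absolute difference between sample and population means is at most $C\{E(F^2)/n\}^{1/2}$, where $C$ depends only on the VC index. A pointwise increasing sequence of functions has nested subgraphs, so its index is at most 2.

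**Lemma 4.** *For all $j,m\ge1$,*

$$
\operatorname{Var}(\hat f_j)\le \frac{w_jf_j}{n},\qquad
E\max_{k\le m}|\hat u_k-u_k|\le C\Big(\frac1n\sum_{j\le m}w_jf_j\Big)^{1/2}.
$$

*The same bounds hold with $(h,v)$ in place of $(f,u)$.*

*Proof.* Fix a set $J$ of indices and one individual, and let $X_t=\sum_{j\in J}N^0_{tj}$. By (1), $E(X_t\mid\mathcal R,\bar A_{t-1})\le1$.

Let $s<t$. The variable $X_s\mathbf 1\{\tau_s\le t-s\}$ is a function of $(\mathcal R,\bar A_{t-1})$. If instead $\tau_s>t-s$ and $X_s>0$, then $\tau_t=\tau_s-(t-s)$, so $X_t\le q^{t-s}X_s$. Hence

$$
E(X_sX_t)\le EX_s+q^{t-s}EX_s^2.
$$

Also $\sum_sEX_s=T\sum_Jf_j$ and $\sum_sEX_s^2=T\sum_Jq^{-j}f_j$. Since $1+2q/p\le2/p$, it follows that

$$
E\Big(\frac1T\sum_tX_t\Big)^2\le\sum_{j\in J}w_jf_j .
$$

Taking $J=\{j\}$ gives the variance bound. Taking $J=\{1,\dots,m\}$ bounds the envelope in the maximal inequality.

For $X_t=\sum_JN^1_{tj}$, the conditions $\tau_s>t-s$ and $X_s>0$ force $A_t=0$, and so $X_t=0$. Also $\sum_sEX_s^2\le(T/p)\sum_Jq^{-j}h_j$. The same bounds follow. ∎

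The next lemma limits the mass of long waiting times at any window whose effect is near the peak. It plays the role of a Bernstein condition in empirical risk minimization (Bartlett and Mendelson, 2006).

**Lemma 5.** *Suppose $\theta^*\ge b>1$, and put $C_1=2c^2/\{p(c-1)\}$. For $1\le j\le k$,*

$$
\sum_{l=j}^k(f_l+h_l)\le C_1(D_k+c^{-j}).
$$

*Proof.* Put $c_*=q+p\theta^*\ge c$, and first let $0\le j\le k$. By (5), $(c_*-1)x_j\ge1-c_*^{-j}$. Since $g_k\le g_1\le1$, (A.1) gives

$$
(c_*-1)u_j\ge g_k-c^{-j}
$$

when $g_k\ge0$. This is trivially true when $g_k<0$. By (A.1) again, $g_k\ge(c_*-1)u_k-pD_k$. Combining the two inequalities,

$$
u_k-u_j\le\frac{D_k+c^{-j}}{c-1}.
$$

By (4), $ph_l\le f_{l-1}$ for $l\ge2$. For $j\ge2$, the sum in the lemma is therefore at most $(2/p)(u_k-u_{j-2})$, which gives the claim. For $j=1$, the sum is at most $2\le C_1/c$. ∎

*Proof of Theorem 2.* Let $\mathcal E=\{\hat u_1\ge\eta/2\}$. Lemma 4 and Chebyshev's inequality give $P(\mathcal E^c)\le C/n$. On $\mathcal E$,

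$$
\hat\theta_k=\theta^*-\hat D_k/\hat u_k,\qquad \hat u_k\ge\eta/2 . \tag{B.1}
$$

By Markov's inequality, it suffices to bound $|\hat\theta^*-\theta^*|$ on $\mathcal E$ by a nonnegative variable with mean at most $Cr$. Steps 1–3 treat $b>1$.

**Step 1: Windows up to a cutoff.** Let $K$ be the smallest positive integer with $c^{-K}\le r$. Minimality gives $c^{K-1}\le\sqrt n$ and $(c/q)^{K-1}\le nT$. Thus

$$
K/n\le Cr,\qquad q^{-K}/(nT)\le Cc^{-K}\le Cr. \tag{B.2}
$$

Let $m$ be the first $j\le K$ with $f_j+h_j>2C_1c^{-j}$, or $m=K+1$ if there is none. This index is deterministic. For $m\le k\le K$, Lemma 5 shows that $S_k=\sum_{j=m}^k(f_j+h_j)$ satisfies $S_k\le C_1D_k+S_k/2$. Hence $S_k\le2C_1D_k$.

With the convention $0/0=0$, define

$$
L=\max_{0\le k<m}\big(|\hat u_k-u_k|+|\hat v_k-v_k|\big),\qquad
Q=\sum_{j\le K}\Big\{\frac{(\hat f_j-f_j)^2}{f_j}+\frac{(\hat h_j-h_j)^2}{h_j}\Big\}.
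$$

Put $\epsilon=\eta/(2C_1)$. For $j\ge m$, use $|\hat f_j-f_j|\le\epsilon f_j+(\hat f_j-f_j)^2/(4\epsilon f_j)$, and likewise for $h_j$. For every $k\le K$, this gives

$$
|\hat u_k-u_k|+|\hat v_k-v_k|\le L+\eta D_k+Q/(4\epsilon).
$$

Let $Z=\{L+Q/(4\epsilon)\}/\eta$. Since $1\le\theta^*\le1/\eta$, we obtain $|\hat D_k-D_k|\le D_k+Z$. That is,

$$
-Z\le\hat D_k\le2D_k+Z\qquad(k\le K). \tag{B.3}
$$

**Step 2: The mean of $Z$.** Lemma 4 and (B.2) give $EQ\le(2/n)\sum_{j\le K}w_j\le Cr$. Next, $f_j+h_j\le2C_1c^{-j}$ for $j<m$, and $f_j=h_j=0$ for $j>T$. By Lemma 4,

$$
EL\le C\Big\{\frac1n+\frac1{nT}\sum_{j=1}^{\min(K,T)}(cq)^{-j}\Big\}^{1/2}.
$$

If $cq\ge1$, the sum is at most $T$. If $cq<1$, it is at most $C(cq)^{-K}$, and (B.2) gives $(cq)^{-K}/(nT)\le Cr^2$. In both cases, $EZ\le Cr$.

**Step 3: All windows.** On $\mathcal E$, (B.1) and (B.3) give $\hat\theta_k\le\theta^*+2Z/\eta$ for $k\le K$. Apply (7) to the estimated curve with this upper bound, which is at least $b$. We get

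$$
\hat\theta^*\le\theta^*+2Z/\eta+c^{1-K}/p .
$$

For the other direction, choose $k^*$ with $D_{k^*}=0$. If $k^*>K$, Lemma 5 gives

$$
D_K\le v_{k^*}-v_K\le C_1c^{-K}.
$$

In either case, some $k\le K$ has $D_k\le C_1c^{-K}$. By (B.1) and (B.3),

$$
\hat\theta^*\ge\theta^*-\frac2\eta\big(2C_1c^{-K}+Z\big).
$$

Since $c^{-K}\le r$, the case $b>1$ is proved.

**Step 4: The case $b=1$.** Take $K=\lceil\log(nT)/\{2\log(1/q)\}\rceil$ and $Z=\max_{k\le K}|\hat D_k-D_k|$. Each of $f$ and $h$ sums to at most one, so Lemma 4 gives

$$
EZ\le C(w_K/n)^{1/2}\le C\{n^{-1/2}+(nT)^{-1/4}\}\le Cr.
$$

As in Step 3, the sample version of (7) gives $\hat\theta^*\le\theta^*+2Z/\eta+1/(pK)$ on $\mathcal E$.

The population version gives $\max(1,\theta_1,\dots,\theta_K)\ge\theta^*-1/(pK)$. If this maximum equals one, then $\hat\theta^*\ge1\ge\theta^*-1/(pK)$. Otherwise some $k\le K$ has $D_k\le1/(pK)$, and (B.1) gives $\hat\theta^*\ge\theta^*-(2/\eta)\{1/(pK)+Z\}$. Since $1/K\le Cr$, the proof is complete. ∎

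## C Proof of Theorem 3

We use Le Cam's two-point method. Suppose two distributions have peaks at least $2d$ apart, and their $n$-sample data laws are within total variation distance $1/2$. Then any estimator errs by at least $d$ with probability at least $1/4$ under one of them. It suffices to construct such a pair for each term of $r_{n,T}$.

**Step 1: The term $n^{-1/2}$.** With probability $\pi$, let an individual have $R_{t+1}=1$ for all $t\le T$. Otherwise let $R_{t+1}(\bar a_t)=a_t$. Then $u_k=\pi$, $v_k=1$ and $\theta^*=1/\pi$.

Fix $\pi_0\in(\eta,1/b)$ and compare it with $\pi_0+\epsilon n^{-1/2}$. For small fixed $\epsilon$, both distributions are in $\mathcal P(b,\eta)$. Even if the types are observed, the Kullback–Leibler divergence between the samples is $O(\epsilon^2)$. By Pinsker's inequality, their distance is at most $1/2$ for small $\epsilon$. The peaks differ by at least $\epsilon n^{-1/2}$.

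**Step 2: Two curves that separate late.** Fix $\alpha>0$ with $b(\eta+\alpha)+\alpha/p\le1$. For an integer $1\le K\le T/2$, put $\delta=\alpha/\sum_{j=0}^{K-1}c^j$. For $\omega\in\{0,1\}$, define

$$
\phi_k=\eta\mathbf 1\{k=1\}+\delta c^{K-k},\qquad \psi_k=b\phi_k\quad(k\le K),\qquad \psi_{K+1}=\omega\delta/p .
$$

All other entries at finite indices are zero, and the remaining masses are at $\infty$.

The conditions of Lemma 3 hold. For $k<K$, we have $p\psi_{k+1}+q\phi_{k+1}=\delta c^{K-k}\le\phi_k$. At $k=K$, the left side is $\omega\delta\le\phi_K$, and at larger finite $k$ both sides vanish. Finally, $\psi_\infty\le\phi_\infty$ because $b\ge1$.

Let $P_\omega$ be the distribution constructed in that lemma. It has $u_1\ge\eta$ and $\theta_k=b$ for $k\le K$. For $k>K$,

$$
\theta_k=b+\frac{\omega\delta(T-K)}{pTu_K}.
$$

Both distributions are therefore in $\mathcal P(b,\eta)$, and their peaks differ by at least $\delta/2$.

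**Step 3: Coupling the data.** The value $\lambda=c\phi_1\ge\eta$ is the same in both constructions. Passing from $P_0$ to $P_1$ moves mass $\delta/p$ of $\psi$ from $\infty$ to $K+1$, and mass $\delta/\lambda$ of $\gamma$ from $K$ to $\infty$.

Use the same treatments and the same $V_1$ in both constructions. Couple the draws $B_t$ and $G_t$ so that they differ only through these two transfers. A differing draw that is used at time $t$ leaves $R_{t+1}$ unchanged, and sets the two timers $V_{t+1}$ to $K$ and $\infty$, in some order. Any later treatment overwrites both timers. The draw can thus change the data only if $A_{t+1}=\dots=A_{t+K}=0$.

By a union bound, the distance between the $n$-sample laws is at most

$$
nT(p^{-1}+\eta^{-1})\,\delta q^K\le nT(p^{-1}+\eta^{-1})\,c^{1-K}q^K.
$$

Choose the smallest positive $K$ for which the last expression is at most $1/2$. Then $K=\log(nT)/\log(c/q)+O(1)$. In particular, $K\le T/2$ when $T\ge C_0\log n$ and $C_0,n_0$ are large enough. If $b>1$, then $\delta\asymp c^{-K}\asymp(nT)^{-\kappa}$. If $b=1$, then $\delta=\alpha/K\asymp1/\log(nT)$. ∎

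## D Proof of Proposition 1

**Part (a).** Here $\check\theta_k=\check v_k/\check u_k$, where $\check v_k$ and $\check u_k$ are the averages of $A_{it}/p$ and $(1-A_{it})/q$ times the standard weight. Let $\Lambda$ be the length of the longest run of untreated decision points in the sample. We examine the window $k=\Lambda+1$.

Put $\ell=\lceil2\log(nT)/\log(1/q)\rceil$. Then $P(\Lambda\ge\ell)\le nTq^\ell\to0$ and $\ell/T\to0$. A term of $\check u_{\Lambda+1}$ can be nonzero only if its window is cut off by the end of the study. On $\{\Lambda<\ell\}$, therefore,

$$
\check u_{\Lambda+1}\le\frac1{nT}\sum_i\sum_{t>T-\ell}\ \prod_{j=t}^T\frac{1-A_{ij}}q .
$$

The right side has mean $\ell/T$, so $\check u_{\Lambda+1}\to0$ in probability.

Fix $\epsilon>0$, and choose the integer $m$ with $\epsilon nT\le q^{-m}<\epsilon nT/q$. Count the occurrences of one treatment followed by $m$ untreated points. The mean count is $n(T-m)pq^m$, which is eventually at least $pq/(2\epsilon)$. Its variance is at most its mean, because overlapping occurrences are mutually exclusive and disjoint ones are independent. The count is thus zero with probability at most $2\epsilon/(pq)$.

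The probability that some individual begins with $m$ untreated points is at most $nq^m\le1/(\epsilon T)\to0$. Outside these two events, $\Lambda\ge m$ and a longest run is preceded by a treatment. Then

$$
\check v_{\Lambda+1}\ge \frac{q^{-\Lambda}}{pnT}\ge\epsilon.
$$

Since $\epsilon$ is arbitrary, $\check\theta_{\Lambda+1}\to\infty$ in probability.

**Part (b).** Fix $b'\in(b,1/\eta)$, and put $m=\lceil T/2\rceil$ and $\zeta=1-b'\eta>0$. Let a fraction $\eta$ of individuals have $R_{t+1}=1$ throughout, and a fraction $(b'-1)\eta$ have $R_{t+1}(\bar a_t)=a_t$.

Under $P_0$, the remaining fraction $\zeta$ never has an event, so $\theta_k=b'$ for all $k$. Under $P_1$, these individuals have

$$
R_{t+1}(\bar a_t)=\mathbf 1\{t\ge m,\ a_{t-m+1}=\dots=a_t=0\}.
$$

Then $\eta\le u_1\le\eta+q^{m-1}$ and $v_1=b'\eta$. Both distributions therefore belong to $\mathcal P(b,\eta)$ for large $T$.

Under $P_1$, the last group has an event in every complete control window of length $m$, and in no treated window of that length. At least half of the windows are complete, so

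$$
\min_k\theta_k\le\theta_m\le\frac{b'\eta}{\eta+\zeta/2}<b'.
$$

Both targets thus differ between $P_0$ and $P_1$ by at least a fixed amount. The data agree unless some individual has $m$ consecutive untreated points, an event of probability at most $nTq^m\to0$. The two-point method completes the proof. ∎
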